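\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\title{A short proof of the drift expansions for doubly and multiply robust
estimators of the g-functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\setlength{\parskip}{0pt}\tableofcontents}

\begin{abstract}
Rotnitzky, Robins and Babino (2017) found exact expansions for the drifts of
doubly robust (DR) and multiply robust (MR) estimators of the longitudinal
g-formula when the iterated regressions are fitted by linear operators. With
$K$ treatment times, the MR expansion has $2^{K}-1$ terms. We show that all
four parts of their theorem follow from a single first order recursion for the
conditional bias of the pseudo-outcomes. Its solution is a sum of $K$ products
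of operators. Multiplying out the products gives the MR expansion, and setting
the augmentation weights to zero gives the DR expansion. The proof uses only
linearity and iterated expectations.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give a short, self-contained proof of Theorem 1
of Rotnitzky, Robins and Babino (2017), hereafter RRB. That theorem concerns
two estimators of the g-functional of Robins (1986) in a study with $K$
treatment times. Both fit $K$ regressions backwards in time. The DR estimator
regresses the predictions of the preceding fit, as in Bang and Robins (2005).
The MR estimator regresses augmented inverse probability weighted
pseudo-outcomes, as in Tchetgen Tchetgen (2009), Molina et al.\ (2017) and
Luedtke et al.\ (2017). When each fit is a linear operator, the theorem
expresses the drift of each estimator, that is, its bias given the training
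sample, in terms of the errors of the individual regressions.

We begin with an outline of the argument. Let $e_k$ be the error of the $k$th
fitted regression and let $B_k$ be the conditional bias of the $k$th
pseudo-outcome. They satisfy
\begin{equation}\label{pair}
B_k=D_ke_k+V_kB_{k+1},\qquad e_k=\eps_k+\Pi^kB_{k+1},
\end{equation}
where $D_k$ and $V_k$ are weighted conditional expectations, $\Pi^k$ is the
regression operator, and $\eps_k$ is the error that the regression would make
if the bias of its outcome were removed.

In effect, RRB eliminate the $B$'s from \eqref{pair}. One induction (their
Lemma A.1) expresses $B_k$ through $e_k,\ldots,e_K$. Each $e_k$ is then coupled
to all later errors, and this system is resolved by a second induction, on the
horizon $K$, in which several sums over subsets of times are reindexed and
merged. A third induction treats the DR estimator.

We eliminate the $e$'s instead. This takes one substitution and leaves
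\[
B_k=D_k\eps_k+(V_k+D_k\Pi^k)B_{k+1},
\]
which links only adjacent times and is solved on sight. The sum over subsets in
the theorem is the distributive law applied to a product of the binomials
$V_k+D_k\Pi^k$. The DR estimator is the case of zero augmentation weights, in
which $V_k=0$. Thus we need no preliminary multi-step bias formula, no
induction on the horizon and no separate DR argument. The general drift
formulas that RRB prove separately, their Lemmas 2 and 3, follow from the same
identity.

The two relations in \eqref{pair} are not new. The first is the inductive step
of RRB's Lemma A.1, and it is displayed as a recursion by Ran, Shen and Guan
(2026, Appendix A.5). Versions of its iterated form are Lemma 1 in each of Munos
et al.\ (2016), Luedtke et al.\ (2017), Chernozhukov et al.\ (2022) and D\'iaz
et al.\ (2023). The second occurs within RRB's proof, and Kennedy (2023) uses a
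similar decomposition for linear smoothers at a single time point. We take from
Munos et al.\ (2016) the device of leaving the augmentation weights free, so
that zero weights give ordinary iterated regression. The recursive form of the
pseudo-outcome is in Jiang and Li (2016) as well as in RRB. For related work on
error propagation, see the norm bounds of Luedtke et al.\ (2017), the
decomposition for linear fitted Q-evaluation of Duan and Wang (2020), and the
comparison of the two kinds of regression outcome by Chen et al.\ (2026). Our
contribution is the order of elimination and the product formula that results.
We know of no earlier proof of the full theorem other than RRB's. We do not
address the rates of convergence that RRB go on to conjecture.

Section \ref{setting} fixes the notation. Section \ref{product} states the
product formula. Section \ref{linear} states the theorem, and Section
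\ref{arbitrary} records the consequences of the product formula for arbitrary
learning algorithms. All proofs are in the Appendix.

\section{The setting and the target parameter}\label{setting}

Let $Z=(L_1,A_1,\ldots,L_K,A_K,L_{K+1})$, write
$\overline L_k=(L_1,\ldots,L_k)$ and likewise $\overline A_k$, and let
$[K]=\{1,\ldots,K\}$. The law $P$ of $Z$ has density
\[
p=gh=\prod_{k=0}^{K}g_k(l_{k+1}\mid\overline l_k,\overline a_k)
\prod_{k=1}^{K}h_k(a_k\mid\overline l_k,\overline a_{k-1})
\]
with respect to a product measure. We are given treatment densities $h_k^*$
with $gh^*\ll gh$ and a real valued outcome $\psi=\psi(\overline L_{K+1})$. The
target is the g-functional $\theta=E_{gh^*}(\psi)$. Let $h_k^\dagger$,
$k\in[K]$, be arbitrary working treatment densities. Evaluating all densities
at $Z$, put
\[
w_k=\frac{h_k^*}{h_k},\qquad w_k^\dagger=\frac{h_k^*}{h_k^\dagger},\qquad
\nabla_{j,k}=w_{j+1}^\dagger\cdots w_{k-1}^\dagger\,(w_k-w_k^\dagger)
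\quad(0\le j<k\le K).
\]
Expectations are under $P$, and
$E_k=E(\,\cdot\mid\overline A_{k-1},\overline L_k)$. In particular
$E_1=E(\,\cdot\mid L_1)$ and $E_{K+1}$ is the identity. Empty sums are zero and
empty products are the identity.

For a function $f$ of $(\overline A_k,\overline L_k)$ let
\[
y_k(f)=E_k(w_kf).
\]
This is RRB's $y_{k,f}$, the average of $f$ over $A_k\sim h_k^*$, in the form
used in their proofs. The true iterated regressions $\eta_k^g$ are defined by
\begin{equation}\label{truth}
Y_{K+1}=\psi,\qquad \eta_k^g=E(Y_{k+1}\mid\overline A_k,\overline L_k),\qquad
Y_k=y_k(\eta_k^g).
\end{equation}
These steps integrate $\psi$ against the factors of $gh^*$ one at a time, so
$\theta=E(Y_1)$.

As in RRB, an identity is asserted when the quantities in it exist. That is,
the weights are finite, the regression functions, pseudo-outcomes and variables
under expectation signs are integrable, and each argument of a linear map lies
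in its domain. All this is automatic when the weights are bounded, $\psi$ and
the regression functions are in $L_2(P)$, and the maps act on $L_2(P)$. We do
not assume bounded weights; Section \ref{integrability} checks that existence
suffices.

\section{A product representation of the bias}\label{product}

Given weights $v_k$ and regression functions $\eta_k$, all functions of
$(\overline A_k,\overline L_k)$, define the pseudo-outcomes $Q_k=Q_k(v,\eta)$
by
\begin{equation}\label{Q}
Q_{K+1}=\psi,\qquad Q_k=y_k(\eta_k)+v_k(Q_{k+1}-\eta_k).
\end{equation}
Note that $Q_k$ involves only $v_i$ and $\eta_i$ with $i\ge k$. The choice
$v=w^\dagger$ gives RRB's multiply robust outcomes, and $v=0$ gives the
predictions $y_k(\eta_k)$. Define the conditional bias $B_k$ and two linear
operators by
\[
B_k=E_kQ_k-Y_k,\qquad V_kf=E_k(v_kf),\qquad D_kf=E_k\{(w_k-v_k)f\}.
\]

\textbf{Lemma 1.} Let $M_1,\ldots,M_K$ be linear maps, the values of $M_k$
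being functions of $(\overline A_k,\overline L_k)$, and put
\begin{equation}\label{eps}
\eps_k=\eta_k-\eta_k^g-M_kB_{k+1}.
\end{equation}
Then for $j\in[K]$,
\begin{equation}\label{main}
B_j=\sum_{k=j}^{K}(V_j+D_jM_j)\cdots(V_{k-1}+D_{k-1}M_{k-1})\,D_k\eps_k ,
\end{equation}
provided the terms obtained by multiplying out the right hand side exist.

To translate \eqref{main} into RRB's notation, observe that for $v=w^\dagger$
iterated expectations give
\begin{equation}\label{block}
V_{j+1}\cdots V_{k-1}D_kf=E_{j+1}(\nabla_{j,k}f),\qquad 0\le j<k\le K.
\end{equation}
For example, the choice $M_k=0$ in Lemma 1 yields
\begin{equation}\label{zero}
B_1=\sum_{k=1}^{K}E\{\nabla_{0,k}(\eta_k-\eta_k^g)\mid L_1\}.
\end{equation}

\section{The drifts of the DR and MR estimators}

Both estimators average $Q_1(w^\dagger,\eta)$ over a validation sample, where
$h^\dagger$ and $\eta$ are computed from an independent training sample that we
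hold fixed. They differ in how $\eta$ is fitted. The drift is
$E\{Q_1(w^\dagger,\eta)\}-\theta=E(B_1)$, which by \eqref{zero} equals
\begin{equation}\label{ap}
a^p(h^\dagger,\eta)\equiv\sum_{k=1}^{K}E\{\nabla_{0,k}(\eta_k-\eta_k^g)\}.
\end{equation}

\subsection{Linear learning algorithms}\label{linear}

For $j\in[K]$, let $\Pi^j$ be a linear map from $L_2(P)$, or a linear subspace
of it, to the square integrable functions of $(\overline A_j,\overline L_j)$.
It need not be continuous or a projection. Following RRB, define the operators
\begin{align*}
\Pi_{DR}^j[f]&=\Pi^j[E_{j+1}(w_{j+1}f)], &
\Pi_{DR,j,k}&=\Pi_{DR}^j\circ\cdots\circ\Pi_{DR}^{k-1},\\
\Pi_{MR,j,k}[f]&=\Pi^j[E_{j+1}(\nabla_{j,k}f)], &
\Pi_{MR,r_1,\ldots,r_u}&=\Pi_{MR,r_1,r_2}\circ\cdots\circ\Pi_{MR,r_{u-1},r_u},
\end{align*}
for $1\le j<k\le K$ and $1\le r_1<\cdots<r_u\le K$. For $j=K,\ldots,1$, define
also the random variables
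\begin{enumerate}
\item[a.] $\eta_{j,DR}=\Pi^j[Y_{j+1}]$;
\item[b.] $\widehat\eta_{j,DR}=\Pi^j[y_{j+1}(\widehat\eta_{j+1,DR})]$, where
$y_{K+1}(\cdot)$ means $\psi$;
\item[c.] $\widetilde\eta_{j,MR}=\Pi^j[\widetilde Q_{j+1}]$, where
$\widetilde Q_{j+1}=Q_{j+1}(w^\dagger,\widetilde\eta_{MR})$;
\item[d.] $\eta_{j,MR}=\eta_{j,DR}
+\Pi^j[\widetilde Q_{j+1}-E_{j+1}\widetilde Q_{j+1}]$.
\end{enumerate}
The DR estimator uses the fits (b) and the MR estimator uses the fits (c).

\textbf{Theorem 1 (RRB).} For every $K$, every $h^\dagger$ and all linear maps
$\Pi^1,\ldots,\Pi^K$ as above:
\begin{enumerate}
\item For $k\in[K]$,
\[
\widehat\eta_{k,DR}-\eta_k^g=\eta_{k,DR}-\eta_k^g
+\sum_{j=k+1}^{K}\Pi_{DR,k,j}[\eta_{j,DR}-\eta_j^g].
\]
\item The drift of the DR estimator is
\begin{align*}
a^p(h^\dagger,\widehat\eta_{DR})
&=\sum_{k=1}^{K}E\{\nabla_{0,k}(\eta_{k,DR}-\eta_k^g)\}\\
&\quad+\sum_{1\le k<j\le K}E\{\nabla_{0,k}\Pi_{DR,k,j}[\eta_{j,DR}-\eta_j^g]\}.
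\end{align*}
\item With $\sum_r$ denoting the sum over all non-empty subsets
$\{r_1<\cdots<r_u\}$ of $[K-1]$,
\begin{align*}
&\sum_{k=1}^{K}E\{\nabla_{0,k}(\widetilde\eta_{k,MR}-\eta_k^g)\mid L_1\}
=\sum_{k=1}^{K}E\{\nabla_{0,k}(\eta_{k,MR}-\eta_k^g)\mid L_1\}\\
&\qquad+\sum_r\sum_{k=r_u+1}^{K}
E\{\nabla_{0,r_1}\Pi_{MR,r_1,\ldots,r_u,k}[\eta_{k,MR}-\eta_k^g]\mid L_1\}.
\end{align*}
\item The drift of the MR estimator is
\begin{align*}
a^p(h^\dagger,\widetilde\eta_{MR})
&=\sum_{k=1}^{K}E\{\nabla_{0,k}(\eta_{k,MR}-\eta_k^g)\}\\
&\quad+\sum_r\sum_{k=r_u+1}^{K}
E\{\nabla_{0,r_1}\Pi_{MR,r_1,\ldots,r_u,k}[\eta_{k,MR}-\eta_k^g]\}.
\end{align*}
\end{enumerate}

\textbf{Remark on the statement.} This is the theorem that RRB prove. It
differs from their printed statement only by the following corrections.
\begin{enumerate}
\item[(i)] Their $\widehat\pi$, $\Pi^\dagger_{MR}$ and $\widetilde\eta_{DR}$
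stand for $\pi^\dagger$ (a product of the $h_k^\dagger$), $\Pi_{MR}$ and
$\widetilde\eta_{MR}$, and $\Pi_{DR,j,k}$ is needed up to $k=K$.
\item[(ii)] They introduce $\Pi^j$ on functions of
$(\overline A_j,\overline L_{j+1})$, but (c) and (d) apply it to functions of
all of $Z$. We have allowed for this in the domain.
\item[(iii)] The left hand side of their part 3 is printed with
$w_1\cdots w_{k-1}$ in place of $w_1^\dagger\cdots w_{k-1}^\dagger$. Their proof
and their part 4 use the latter, and the change is necessary. To see this, take
$K=2$, constant covariates, $\psi=1$, $\Pi^1=\Pi^2=0$, and binary treatments
with $h_k(1\mid\cdot)=1/2$, $h_k^*(1\mid\cdot)=1$ and
$h_k^\dagger(1\mid\cdot)=1/4$. Both sides of part 3 above equal $3$, whereas the
printed left hand side equals $2$.
\end{enumerate}

To illustrate, let $K=3$, $v=w^\dagger$ and $\eps_k=\eta_{k,MR}-\eta_k^g$. The
seven terms on the right hand side of part 3 are the $1+2+4$ terms of
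\[
D_1\eps_1+(V_1+D_1\Pi^1)D_2\eps_2+(V_1+D_1\Pi^1)(V_2+D_2\Pi^2)D_3\eps_3 .
\]
For $K=2$, drop the last summand. This form also explains the gain from the MR
fits. An error made at a later time can pass through the $k$th regression only
by way of $D_k\Pi^k$, and so it picks up the factor $w_k-w_k^\dagger$. In the DR
fits $v_k=0$, and the corresponding factor is $w_k$, which is not small.

\subsection{Arbitrary learning algorithms}\label{arbitrary}

Lemma 1 does not depend on how $\eta$ was obtained. Taking $M_k$ to be a
conditional expectation gives the two formulas of RRB's Lemma 3, on which they
base their discussion of non-linear algorithms. These formulas are not used in
the proof of Theorem 1, and for brevity we state them for bounded weights.

\textbf{Corollary 1.} Suppose that the $w_k$ and $w_k^\dagger$ are bounded and
that $\psi$ and the $\eta_k$ are square integrable. Let
$R_k(v)=\eta_k-E\{Q_{k+1}(v,\eta)\mid\overline A_k,\overline L_k\}$. Then
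\begin{align*}
a^p(h^\dagger,\eta)
&=\sum_{k=1}^{K}E\{w_1\cdots w_{k-1}(w_k-w_k^\dagger)R_k(w^\dagger)\}\\
&=\sum_{k=1}^{K}E\{(w_1\cdots w_k-w_1^\dagger\cdots w_k^\dagger)R_k(0)\}.
\end{align*}

\section{References}

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and
causal inference models. \emph{Biometrics} \textbf{61}, 962--972.

Chen, W., Pan, W., Gan, K. and Wang, F. (2026). Deep doubly debiased
longitudinal effect estimation with ICE G-computation. arXiv:2602.12379.

Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2022). Automatic
debiased machine learning for dynamic treatment effects and general nested
functionals. arXiv:2203.13887.

D\'iaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023).
Nonparametric causal effects based on longitudinal modified treatment policies.
\emph{Journal of the American Statistical Association} \textbf{118}, 846--857.
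arXiv:2006.01366.

Duan, Y. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear
function approximation. arXiv:2002.09516.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for
reinforcement learning. \emph{International Conference on Machine Learning}.
arXiv:1511.03722.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of
heterogeneous causal effects. \emph{Electronic Journal of Statistics}
\textbf{17}, 3008--3049.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017).
Sequential double robustness in right-censored longitudinal models.
arXiv:1705.02459.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple
robustness in factorized likelihood models. \emph{Biometrika} \textbf{104},
561--581.

Munos, R., Stepleton, T., Harutyunyan, A. and Bellemare, M. G. (2016). Safe and
efficient off-policy reinforcement learning. \emph{Advances in Neural
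Information Processing Systems} \textbf{29}. arXiv:1606.02647.

Ran, M., Shen, Y. and Guan, R. (2026). Doubly robust functional representation
learning for longitudinal causal inference with irregular histories.
arXiv:2607.28567.

Robins, J. M. (1986). A new approach to causal inference in mortality studies
with a sustained exposure period: application to control of the healthy worker
survivor effect. \emph{Mathematical Modelling} \textbf{7}, 1393--1512.

Rotnitzky, A., Robins, J. M. and Babino, L. (2017). On the multiply robust
estimation of the mean of the g-functional. arXiv:1705.08582.

Tchetgen Tchetgen, E. J. (2009). A commentary on G. Molenberghs's review of
missing data methods. \emph{Drug Information Journal} \textbf{43}, 433--435.

\section{Appendix}

\subsection{Proof of Lemma 1}

Put $e_k=\eta_k-\eta_k^g$. Since $E_{k+1}Q_{k+1}=Y_{k+1}+B_{k+1}$, it follows
from \eqref{truth} that $Q_{k+1}-\eta_k$ and $B_{k+1}-e_k$ have the same
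conditional mean given $(\overline A_k,\overline L_k)$. As $v_k$ is a function
of $(\overline A_k,\overline L_k)$, applying $E_k$ to \eqref{Q} and subtracting
$Y_k$ gives
\begin{align*}
B_k&=E_k(w_ke_k)+E_k\{v_k(B_{k+1}-e_k)\}\\
&=D_ke_k+V_kB_{k+1}\\
&=D_k\eps_k+(V_k+D_kM_k)B_{k+1},
\end{align*}
where the last line substitutes $e_k=\eps_k+M_kB_{k+1}$. Iterating from
$B_{K+1}=0$ gives \eqref{main}. \done

\subsection{Proof of Theorem 1}

The fits (b) and (c) both have the form $\eta_k=\Pi^k[Q_{k+1}(v,\eta)]$, with
$v=0$ and $v=w^\dagger$ respectively. For such fits, and with $M_k=\Pi^k$,
linearity turns \eqref{eps} into
\begin{equation}\label{local}
\eps_k=\Pi^k[Q_{k+1}-B_{k+1}]-\eta_k^g
=\eta_{k,DR}+\Pi^k[Q_{k+1}-E_{k+1}Q_{k+1}]-\eta_k^g .
\end{equation}

\emph{Parts 1 and 2.} Take $v=0$ and $\eta=\widehat\eta_{DR}$. Then
$Q_{k+1}=E_{k+1}Q_{k+1}$, so $\eps_k=\eta_{k,DR}-\eta_k^g$. Also $V_k=0$ and
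$\Pi^kD_{k+1}=\Pi_{DR}^k$. By \eqref{eps} and \eqref{main},
\[
\widehat\eta_{k,DR}-\eta_k^g=\eps_k+\Pi^kB_{k+1}
=\eps_k+\sum_{j=k+1}^{K}(\Pi^kD_{k+1})\cdots(\Pi^{j-1}D_j)\,\eps_j .
\]
This is part 1. Inserting it in \eqref{ap} gives part 2.

\emph{Parts 3 and 4.} Take $v=w^\dagger$ and $\eta=\widetilde\eta_{MR}$. The
left hand side of part 3 is $B_1$, by \eqref{zero}. By \eqref{local},
$\eps_k=\eta_{k,MR}-\eta_k^g$, and by \eqref{main},
\[
B_1=\sum_{k=1}^{K}(V_1+D_1\Pi^1)\cdots(V_{k-1}+D_{k-1}\Pi^{k-1})\,D_k\eps_k .
\]
Multiply out the $k$th product and apply \eqref{block}. Choosing $V_i$ from
every factor gives $E_1(\nabla_{0,k}\eps_k)$. Choosing $D_i\Pi^i$ exactly at
the times $r_1<\cdots<r_u$ in $[k-1]$ gives
\begin{multline*}
(V_1\cdots V_{r_1-1}D_{r_1})
(\Pi^{r_1}V_{r_1+1}\cdots V_{r_2-1}D_{r_2})\cdots
(\Pi^{r_u}V_{r_u+1}\cdots V_{k-1}D_k)\,\eps_k\\
=E_1\{\nabla_{0,r_1}\Pi_{MR,r_1,\ldots,r_u,k}[\eps_k]\}.
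\end{multline*}
These are the terms on the right hand side of part 3, each occurring once.
Taking expectations gives part 4. \done

\subsection{Integrability when the weights are unbounded}\label{integrability}

We check that the two preceding proofs use no moment condition beyond the
convention of Section \ref{setting}.

In Lemma 1, when the iteration reaches time $k$, $B_{k+1}$ is already known to
be a finite sum of terms that lie, by hypothesis, in the domains of $V_k$ and
$D_kM_k$. Also $\eps_k$ lies in the domain of $D_k$. These domains are linear
spaces, so $v_kB_{k+1}$ and $(w_k-v_k)e_k$ are integrable. So is $w_ke_k$,
because $y_k(\eta_k)$ and $Y_k$ exist, and so is
$v_k(Q_{k+1}-\eta_k)=Q_k-y_k(\eta_k)$. The step uses nothing else.

In Theorem 1, $B_{k+1}$ is a linear combination of the arguments of $\Pi^k$ in
(a)--(d), so \eqref{local} is valid. For $v=0$, the non-zero terms required by
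Lemma 1 all occur within part 1. For $v=w^\dagger$, let $f$ be $\eps_k$ or any
chain $\Pi_{MR,k,\ldots,m}[\eps_m]$. For every $0\le j<k$, the variable
$\nabla_{j,k}f$ stands under an expectation on the right hand side of part 3
and is therefore integrable, and if $j\ge1$ then $E_{j+1}(\nabla_{j,k}f)$ is an
argument of $\Pi^j$ there. This justifies \eqref{block} for such $f$, one
conditional expectation at a time, and shows that the terms required by Lemma 1
with $M_k=\Pi^k$ exist. That case of the lemma shows that
$e_k=\eps_k+\Pi^kB_{k+1}$ is a finite sum of such $f$. Hence the terms required
for \eqref{zero} exist as well.

\subsection{Proof of Corollary 1}

In Lemma 1 take $M_k=E(\,\cdot\mid\overline A_k,\overline L_k)$. Then
$\eps_k=R_k(v)$ and $(V_k+D_kM_k)f=E_k(w_kf)$, so for bounded $v$,
\[
E\{Q_1(v,\eta)\}-\theta=\sum_{k=1}^{K}E\{w_1\cdots w_{k-1}(w_k-v_k)R_k(v)\}.
\]
The case $v=w^\dagger$ is the first formula. The case $v=0$ reads
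\[
E\{y_1(\eta_1)\}-\theta=\sum_{k=1}^{K}E\{w_1\cdots w_kR_k(0)\}.
\]
By \eqref{Q}, $Q_1(w^\dagger,\eta)-y_1(\eta_1)
=\sum_kw_1^\dagger\cdots w_k^\dagger\{y_{k+1}(\eta_{k+1})-\eta_k\}$, and
therefore
\[
E\{Q_1(w^\dagger,\eta)\}-E\{y_1(\eta_1)\}
=-\sum_{k=1}^{K}E\{w_1^\dagger\cdots w_k^\dagger R_k(0)\}.
\]
Adding the last two displays gives the second formula. \done

\end{document}
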